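\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3.5cm,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Geometric Integrated Information up to $\log K$,\\
and optimal partitions in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric integrated information $\phi_G$ is defined by a minimization with no known closed solution for discrete systems. We solve it up to an error that does not depend on the size of the system. For every finite system and every partition into $K$ components, $\phi_G$ is the mean of the largest local transfer entropy into a component, to within $\log K$. For a bipartition this is one bit. In self-averaging spin systems $\phi_G$ is therefore, to leading order, the maximum of the transfer entropies, and a bipartition is optimal. If such a system is stationary under parallel updates, it can integrate an extensive amount beyond one half of the mutual information between consecutive states only with extensive entropy production. For the stationary nearest neighbour Ising ferromagnet with parallel updates and plus boundary conditions, the checkerboard is asymptotically optimal among all partitions, at every temperature and in every dimension. In two dimensions we obtain the integrated information per spin exactly, and prove that the critical point is not a local maximum.
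\end{abstract}

\section{Introduction}

Integrated Information Theory \cite{tononi} asks how much of the dynamics of a system is lost when its parts are prevented from influencing each other. Whatever the bearing of this number on consciousness, the systems for which it was conceived have very many units. A proposed index is thus understood only when we know what it measures in a large system.

The geometric index $\phi_G$ of Oizumi, Tsuchiya and Amari \cite{ota} is a direct translation of the idea. It is the Kullback--Leibler divergence from the actual dynamics to the nearest one in which the present of each component depends on its own past alone. The definition places $\phi_G$ above the transfer entropy into each component, and below both the mutual information of consecutive states and the stochastic interaction $SI$ of Ay \cite{ay}. The gap between these bounds can grow in proportion to the number of units. For Gaussian systems the minimization is carried out among Gaussian models \cite{ota,mediano}. For discrete systems it is done numerically, over exponentially many parameters. Langer and Ay \cite{la}, who call the index $\Phi_{CIS}$, observe that it has all the properties postulated for such a measure, but has no closed form and is difficult to interpret.

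The thermodynamic limit was considered by Aguilera and Di Paolo \cite{adp} for an index based on the Wasserstein distance. Citton and Caticha \cite{cc} posed the problem for the geometric index: find its value per spin $\Phi_G$, and the partition that maximizes it, in Ising models with parallel updates. They studied infinite range models by site dilution and left three questions. Does the optimum grow with the number $K$ of components? When is $\phi_G$ equal to $SI$? What changes out of equilibrium?

In this paper we give a formula for $\phi_G$ that holds for every finite system, with an additive error of at most $\log K$ (Theorem~\ref{thm:main}), and we use it to address these questions. We call a spin system self-averaging if the logarithms of its marginal probabilities have subextensive fluctuations. In such systems the flows into different components do not add up. Only the largest one counts, and nothing extensive is gained by using more than two components (Theorem~\ref{thm:limit}). If the system is also stationary under parallel updates, then $\phi_G$ is at most one half of the mutual information to leading order, plus a term controlled by the entropy production (Theorem~\ref{thm:half}). The nearest neighbour ferromagnet with plus boundary conditions attains this bound. This gives an exact solution, optimized over all partitions, for a model with a phase transition (Theorem~\ref{thm:lattice}). We also characterize the equality $\phi_G=SI$ for positive distributions, and extend the formula, with error $\log K!$, to any list of conditions restricting which past variables a group of components may depend on. The results differ from those of \cite{cc} because site dilution gives only an upper bound on $\phi_G$, as explained in Section~\ref{sec:long}.

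The method starts from the observation that, for a bipartition, the disconnected models are the no-signalling correlations of the theory of nonlocal games. The completion step in the proof of Theorem~\ref{thm:main} is due, for two players, to Ito \cite{ito}; see also Lancien and Winter \cite{lw}. Conditional mutual informations were used to control signalling by Tyagi and Watanabe \cite{tw}. The damping and inclusion--exclusion in Section~\ref{sec:general} are adapted from Holden and Kalai \cite{hk}. Those works bound winning probabilities. The new step here is a pointwise truncation of the dynamics whose cost matches a lower bound on the divergence, however strong the signalling is.

\section{Geometric Integrated Information}

Let $\Lambda$ be a set of $N$ units, each with finitely many states. The states $X$ and $Y$ of the system at two consecutive times have joint distribution $P$, and $\E$ is the average under $P$. We write $X_I$ for the restriction to $I\subseteq\Lambda$, $S$ for entropy and $\MI$ for mutual information. Logarithms are natural. Conditional distributions given a null event are fixed arbitrarily.

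Let $\Pi$ be a partition of $\Lambda$ into $K$ components. The disconnected manifold $\M_G$ consists of the transition kernels $Q(y|x)$ whose marginals satisfy
\begin{equation}\label{eq:constraint}
Q(y_I|x)=Q(y_I|x_I)\qquad\text{for every } I\in\Pi ,
\end{equation}
and the geometric integrated information \cite{ota} is
\begin{equation}\label{eq:def}
\phi_G(\Pi)=\min_{Q\in\M_G}\E\log\frac{P(Y|X)}{Q(Y|X)} .
\end{equation}
The original definition also varies the distribution of the past, whose optimal value is $P(x)$. The local transfer entropy \cite{lizier} into a set $I$, and its mean, the transfer entropy \cite{schreiber}, are
\begin{equation}
t_I(x,y)=\log\frac{P(y_I|x)}{P(y_I|x_I)},\qquad
T_I=\E\,t_I=\MI(Y_I;X_{I^c}|X_I).
\end{equation}

\begin{theorem}\label{thm:main}
For every $P$ and every partition $\Pi$ into $K$ components,
\begin{equation}\label{eq:main}
\E\max_{I\in\Pi}t_I-\log K\;\le\;\phi_G(\Pi)\;\le\;\E\max_{I\in\Pi}t_I .
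\end{equation}
\end{theorem}

\begin{proof}
Let $Q\in\M_G$ and $I\in\Pi$. Summing first over $y_{I^c}$, with \eqref{eq:constraint}, and then over $x_{I^c}$ gives
\begin{equation}\label{eq:one}
\E\left[\frac{Q(Y|X)}{P(Y|X)}\,e^{t_I}\right]
\le\sum_{\substack{x,y_I\\P(x,y_I)>0}}Q(y_I|x_I)\frac{P(x,y_I)}{P(y_I|x_I)}
\le\sum_{x_I,y_I}P(x_I)Q(y_I|x_I)=1 ,
\end{equation}
with equalities if $P>0$. Add these $K$ inequalities and apply Jensen's inequality:
\[
\E\log\frac{Q(Y|X)}{P(Y|X)}+\E\log\sum_{I\in\Pi}e^{t_I}\le\log K .
\]
A sum of positive terms is at least its largest term, so the lower bound follows.

For the upper bound, truncate the dynamics. Put
\[
R(y|x)=P(y|x)\exp\Big\{-\max_{I\in\Pi}t_I(x,y)\Big\}
\]
on the support of $P$, and $R=0$ elsewhere. For each $I$ we have $R(y|x)\le P(y|x)e^{-t_I}$ on the support, and summing over $y_{I^c}$ gives $R(y_I|x)\le P(y_I|x_I)$. The deficits
\[
d_I(y_I|x)=P(y_I|x_I)-R(y_I|x)
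\]
are therefore nonnegative. They all have the same total mass $\Delta(x)=1-\sum_yR(y|x)$. Define
\begin{equation}
Q(y|x)=R(y|x)+\Delta(x)^{1-K}\prod_{I\in\Pi}d_I(y_I|x),
\end{equation}
omitting the last term when $\Delta(x)=0$. The marginal of $Q$ on $I$ is $R(y_I|x)+d_I(y_I|x)=P(y_I|x_I)$. Hence $Q$ is normalized and belongs to $\M_G$. Since $Q\ge R$, we get $\phi_G\le\E\log[P(Y|X)/R(Y|X)]=\E\max_It_I$.
\end{proof}

Applied to a single $I$, \eqref{eq:one} also gives the known bound $\phi_G\ge T_I$. As an example, let two groups of $n$ independent unbiased spins exchange their states. Both local transfer entropies equal $n\log2$, so $\phi_G=n\log 2$. The value is the same if one group copies the other while the other is reset at random. Closing the feedback loop adds nothing.

The error in \eqref{eq:main} is nearly optimal. To see this, note first that for Ising spins
\begin{equation}\label{eq:bit}
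\phi_G(\Pi)\le n\log2,\qquad n=\max_{I\in\Pi}|I| .
\end{equation}
Indeed, draw $Y$ from $P(\cdot|x)$ and multiply the $k$-th spin of every component by $\xi_k$, where $\xi_1,\dots,\xi_n$ are independent unbiased signs. Every component becomes uniformly distributed, so the resulting kernel is in $\M_G$, and it is at least $2^{-n}P(y|x)$. In particular, \emph{for the partition into single spins, $\phi_G$ never exceeds one bit}. Now take this partition with $K=N=2^s$ and $X$ uniform. Read the products $x_1x_2,\dots,x_{2s-1}x_{2s}$ as the address of a site, and let $y_i=+1$ at that site only. Then $\max_It_I=\log K$ always. So the constant in \eqref{eq:main} cannot be lowered below $\log K-\log2$ for these $K$.

The identity \eqref{eq:one} also determines when $\phi_G$ coincides with the stochastic interaction $SI=\sum_{I\in\Pi}S(Y_I|X_I)-S(Y|X)$. The proof is in Appendix~\ref{app:SI}.

\begin{proposition}\label{prop:SI}
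Let $P>0$. Then $\phi_G(\Pi)=SI$ if and only if, for all $x$ and $y$,
\begin{equation}\label{eq:SI}
\frac{P(y|x)}{\prod_{I\in\Pi}P(y_I|x_I)}=1+\sum_{I\in\Pi}\big(e^{t_I(x,y)}-1\big).
\end{equation}
If the $Y_I$ are independent given $X$, this holds if and only if, for each $x$, at most one of the functions $t_I(x,\cdot)$ is not identically zero.
\end{proposition}

\section{Kinetic Ising models in the thermodynamic limit}

From now on the units are spins $\pm1$, except in Theorem~\ref{thm:general}. A kinetic Ising model with parallel updates, at inverse temperature $0<\beta<\infty$, has the kernel
\begin{equation}\label{eq:ising}
P(y|x)=w(y|x)=\prod_{i\in\Lambda}\frac{e^{\beta y_ih_i(x)}}{2\cosh\beta h_i(x)},
\qquad h_i(x)=\sum_jJ_{ij}x_j+b_i .
\end{equation}
The couplings need not be symmetric. For these models $SI=\sum_{I\in\Pi}T_I$. When $P>0$ and $K=2$, Proposition~\ref{prop:SI} says that $\phi_G=SI$ exactly when one of the components receives no coupling from the other (Appendix~\ref{app:SI}).

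We are interested in
\[
\Phi_G=\lim_{N\to\infty}\frac1N\max_\Pi\phi_G(\Pi),
\]
with no restriction on the number of components. Define
\begin{equation}\label{eq:delta}
\delta=\frac1N\max_{A,B\subseteq\Lambda}\E\,\big|\log P(X_A,Y_B)+S(X_A,Y_B)\big| .
\end{equation}
A sequence of systems is \emph{self-averaging} if $\delta\to0$ as $N\to\infty$. The following sufficient conditions are proved in Appendix~\ref{app:self}. Section~\ref{sec:lattice} gives an example that includes critical and ordered states.

\begin{lemma}\label{lem:self}
In \eqref{eq:ising}, suppose that $\beta|h_i(x)|\le C$ for all $i,x$ and that $\beta\sum_i|J_{ij}|\le\kappa$ for all $j$, with $C$ and $\kappa$ independent of $N$. Then $\delta=O(N^{-1/2})$ in each of the following cases:
(a) $X$ is the state after a fixed positive number of updates, starting from independent spins;
(b) $\kappa<1$ and $X$ is stationary.
\end{lemma}

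\subsection{Optimal partitions}

\begin{theorem}\label{thm:limit}
For every distribution $P$ of two consecutive states of $N$ spins, and every partition $\Pi$,
\begin{equation}\label{eq:limit}
0\le\phi_G(\Pi)-\max_{I\in\Pi}T_I\le3N\sqrt\delta+\log(N+1).
\end{equation}
In particular, for self-averaging systems,
\begin{equation}\label{eq:opt}
\max_\Pi\phi_G(\Pi)=T^*+o(N),\qquad T^*=\max_{I\subseteq\Lambda}T_I ,
\end{equation}
and a bipartition attains the maximum up to $o(N)$.
\end{theorem}

\begin{proof}
Only the upper bound in \eqref{eq:limit} is new. Fix $\epsilon>0$, and call a component large if it has more than $\epsilon N$ spins and small otherwise. Since $t_I\le-\log P(y_I|x_I)$,
\[
\max_{I\in\Pi}t_I\le\max_{I\in\Pi}T_I+\sum_{I\text{ large}}(t_I-T_I)_+
+\log\Big(1+\sum_{I\text{ small}}\frac1{P(y_I|x_I)}\Big).
\]
Each $t_I$ is a signed sum of four logarithms of marginals, so $\E(t_I-T_I)_+=\frac12\E|t_I-T_I|\le2N\delta$. There are at most $1/\epsilon$ large components. Also $\E[1/P(Y_I|X_I)]\le2^{|I|}$. Theorem~\ref{thm:main} and Jensen's inequality now give
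\[
\phi_G(\Pi)-\max_{I\in\Pi}T_I\le\frac{2N\delta}{\epsilon}+\epsilon N\log2+\log(N+1).
\]
Take $\epsilon=\sqrt\delta$, or let $\epsilon\to0$ if $\delta=0$. Finally, if $T_I=T^*$ then $\phi_G(\{I,I^c\})\ge T^*$.
\end{proof}

For a self-averaging kinetic Ising model, then, $SI$ is the sum of the transfer entropies and $\phi_G$ is, to leading order, their maximum. The optimum per spin does not grow with $K$, and by \eqref{eq:bit} a partition into $K$ equal components gives at most $(\log2)/K$ per spin. Since \eqref{eq:limit} is uniform in $\Pi$, it applies equally if one minimizes over a class of partitions, as is usual in Integrated Information Theory.

\subsection{Long range models}\label{sec:long}

In the homogeneous model of \cite{cc}, $J_{ij}=J_0/N$, and the kernel depends on $x$ only through $\sum_jx_j$, which takes $N+1$ values. Choosing $Q(y|x)=P(y)$ in \eqref{eq:def} gives
\[
\phi_G(\Pi)\le\MI(X;Y)\le\log(N+1).
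\]
With two modules the bound is $2\log(N+1)$. So $\Phi_G=0$ for both models at all temperatures. The extensive index obtained in \cite{cc} is the divergence to the model in which the couplings between components are deleted. That model is a point of $\M_G$, but it is not the minimizer, since a macroscopic component can estimate the missing field from its own magnetization. The transitions found there are properties of the diluted index.

\subsection{Equilibrium and dissipation}

In a stationary state $X$ and $Y$ have the same law. The entropy production per step is
\[
\Sigma=\sum_{x,y}P(x,y)\log\frac{P(x,y)}{P(y,x)} ,
\]
and it vanishes exactly under detailed balance. A geometric relation between entropy production and $SI$ was given in \cite{ioa}. For $\phi_G$ we find that there is a threshold above which integration requires dissipation.

\begin{theorem}\label{thm:half}
Let $P>0$ be stationary, with the spins of $Y$ independent given $X$, as in \eqref{eq:ising}. Then
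\begin{equation}\label{eq:half}
T^*\le\tfrac12\MI(X;Y)+\sqrt{N\Sigma/2}.
\end{equation}
If the system is also self-averaging, then
\begin{equation}
\max_\Pi\phi_G(\Pi)\le\tfrac12\MI(X;Y)+\sqrt{N\Sigma/2}+o(N).
\end{equation}
\end{theorem}

\begin{proof}
Let $\tilde T_I=\MI(X_I;Y_{I^c}|Y_I)$ be the transfer entropy of the time reversed process. By the chain rule,
\begin{equation}\label{eq:sum}
\MI(X;Y)=\MI(X;Y_I)+\MI(X;Y_{I^c}|Y_I)\ge T_I+\tilde T_I .
\end{equation}
Stationarity gives $S(Y_I|X_I)=S(X_I|Y_I)$, and hence $T_I-\tilde T_I=S(X_I|Y)-S(Y_I|X)$.

Let $\rho$ be the stationary law. Let $w(\cdot|z)$ be the law of $Y$ given $X=z$, and $\tilde w(\cdot|z)$ the law of $X$ given $Y=z$. Denote their single spin marginals by $w_i$ and $\tilde w_i$, and put $D_i(z)=\KL[\tilde w_i(\cdot|z)\|w_i(\cdot|z)]$. Because $w(\cdot|z)$ is a product,
\[
\Sigma=\sum_z\rho(z)\KL[\tilde w(\cdot|z)\|w(\cdot|z)]\ge\sum_z\rho(z)\sum_iD_i(z).
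\]

Two laws of one spin with divergence $D$ have entropies differing by at most $\sqrt{2D}$. To check this, write them as $(\sin^2\theta,\cos^2\theta)$ and $(\sin^2\theta',\cos^2\theta')$, with angles in $(0,\pi/2)$. Jensen's inequality gives $D\ge-2\log\cos(\theta-\theta')\ge(\theta-\theta')^2$. The derivative of the entropy with respect to $\theta$ is $2v/\cosh v$, where $v=\log\cot\theta$. Its modulus is at most $\sqrt2$, since $\cosh v\ge1+v^2/2\ge\sqrt2|v|$.

Subadditivity of $S(X_I|Y)$, additivity of $S(Y_I|X)$ and the Cauchy--Schwarz inequality now give
\[
T_I-\tilde T_I\le\sum_{i\in I}\sum_z\rho(z)\sqrt{2D_i(z)}\le\sqrt{2N\Sigma}.
\]
Adding \eqref{eq:sum} proves \eqref{eq:half}. The last claim follows from \eqref{eq:opt}.
\end{proof}

Neither the factor $\frac12$ nor the square root can be improved. Take $\beta=1$ and $N/2$ independent pairs with $h_1=ax_2$, $h_2=bx_1$ and $a\ge b\ge0$. The uniform distribution is stationary, and Lemma~\ref{lem:self}(a) applies. With $c(a)=a\tanh a-\log\cosh a$, the values per pair are
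\[
T^*=c(a),\qquad\MI(X;Y)=c(a)+c(b),\qquad\Sigma=(a-b)(\tanh a-\tanh b).
\]
As $b\to a>0$, the excess $T^*-\frac12\MI$ is of order $a-b$ while $\Sigma$ is of order $(a-b)^2$. At $b=0$ the whole of the mutual information is integrated.

\section{Implementing general disconnections}\label{sec:general}

For $K\ge3$, condition \eqref{eq:constraint} still allows two components, taken together, to depend on the past of a third. One may suspect that the results above come from this freedom. We therefore solve the general problem, which includes the hierarchy of partial disconnections proposed in \cite{ota}.

Label the components by $[K]=\{1,\dots,K\}$, and write $y_U$ for the present state of those in $U\subseteq[K]$. A \emph{disconnection} assigns to each $U$ a set $\Gamma(U)\subseteq\Lambda$, increasing with $U$, with $\Gamma(\emptyset)=\emptyset$. Let $\M_\Gamma$ consist of the kernels for which $Q(y_U|x)$ depends on $x$ only through $x_{\Gamma(U)}$, for every $U$. Let $\phi_\Gamma$ be the minimum in \eqref{eq:def} over $\M_\Gamma$. Any list of conditions $Q(y_V|x)=Q(y_V|x_A)$ has this form: for $U\neq\emptyset$, take for $\Gamma(U)$ the intersection of the sets $A$ listed with some $V\supseteq U$, or $\Lambda$ if there are none.

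For an ordering $\pi$ of $[K]$, put $U_k=\{\pi(1),\dots,\pi(k)\}$ and
\begin{equation}
P_\pi(y|x)=\prod_{k=1}^KP\big(y_{\pi(k)}\,\big|\,y_{U_{k-1}},x_{\Gamma(U_k)}\big),
\qquad t_\pi=\log\frac{P(y|x)}{P_\pi(y|x)} .
\end{equation}

\begin{theorem}\label{thm:general}
For every finite system and every disconnection $\Gamma$,
\begin{equation}
\Big|\phi_\Gamma-\E\max_\pi t_\pi\Big|\le\log K!\,.
\end{equation}
\end{theorem}

\begin{proof}
Fix $Q\in\M_\Gamma$ and $\pi$. Write $\Gamma_k=\Gamma(U_k)$ for $0\le k\le K$, and $\Gamma_{K+1}=\Lambda$. Expand $P(x,y)$ by the chain rule in the order $x_{\Gamma_1},y_{\pi(1)},x_{\Gamma_2\setminus\Gamma_1},y_{\pi(2)},\dots$. On the support of $P$,
\[
\frac{P(x,y)}{P_\pi(y|x)}\,Q(y|x)
=\prod_{k=1}^{K+1}P\big(x_{\Gamma_k\setminus\Gamma_{k-1}}\big|x_{\Gamma_{k-1}},y_{U_{k-1}}\big)
\prod_{k=1}^KQ\big(y_{\pi(k)}\big|y_{U_{k-1}},x_{\Gamma_k}\big).
\]
Each factor on the right is a conditional law given earlier variables, so the product is a probability distribution. Thus $\E[e^{t_\pi}Q(Y|X)/P(Y|X)]\le1$. Summing over $\pi$ and using Jensen's inequality as before gives $\phi_\Gamma\ge\E\max_\pi t_\pi-\log K!$.

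For the upper bound define $\mu_\emptyset=1$ and, recursively,
\[
\mu_U(y_U|x)=\min_{a\in U}\;\mu_{U\setminus a}(y_{U\setminus a}|x)\,
P\big(y_a\big|y_{U\setminus a},x_{\Gamma(U)}\big).
\]
Then $\mu_U$ depends on $x$ only through $x_{\Gamma(U)}$, it satisfies $\sum_{y_a}\mu_U\le\mu_{U\setminus a}$ for every $a\in U$, and $\mu_{[K]}=\min_\pi P_\pi$. The damped functions $\nu_U=\frac{(K-|U|)!}{K!}\mu_U$ therefore obey
\begin{equation}\label{eq:damp}
\sum_{a\notin U}\sum_{y_a}\nu_{U\cup a}\le\nu_U .
\end{equation}
For fixed $U$, $y_U$ and $x$, let
\[
r_U(y_U|x)=\sum_{j\ge0}(-1)^j\alpha_j,\qquad
\alpha_j=\sum_{\substack{V\supseteq U\\|V\setminus U|=j}}\;\sum_{y_{V\setminus U}}\nu_V(y_V|x).
\]
Applying \eqref{eq:damp} to each term of $\alpha_j$ gives $(j+1)\alpha_{j+1}\le\alpha_j$, so $r_U\ge0$. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\sum_{V\supseteq U}\sum_{y_{V\setminus U}}r_V(y_V|x)=\nu_U(y_U|x).
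\end{equation}
The case $U=\emptyset$ shows that $r_V(y_V|x)$ is a probability distribution on pairs $(V,y_V)$. Draw such a pair, set the components outside $V$ to a fixed configuration, and let $Q(\cdot|x)$ be the law of the result.

By \eqref{eq:mobius}, $\nu_U(y_U|x)$ is the probability that $V\supseteq U$ and that the values on $U$ are $y_U$. By inclusion--exclusion, the law of $(V\cap U,y_{V\cap U})$ is determined by the $\nu_{U'}$ with $U'\subseteq U$. It therefore depends only on $x_{\Gamma(U)}$, and $Q\in\M_\Gamma$. Finally $Q\ge r_{[K]}=\min_\pi P_\pi/K!$, which gives the upper bound.
\end{proof}

Now let $\Gamma(U)$ be the union of the components in $U$, so that no group of components is influenced from outside. These are the $K$-party no-signalling conditions. We call the resulting index $\phi_{\rm ns}(\Pi)$; it equals $\phi_G$ when $K=2$. Numbering the components in the order $\pi$, the chain rule gives
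\[
\E\,t_\pi=\sum_{k<l}f_{kl},\qquad\MI(X;Y)=\sum_{k,l}f_{kl},\qquad
f_{kl}=\MI(Y_k;X_l|Y_{<k},X_{<l}).
\]
The first sum is a directed information, and the second identity is a form of its conservation law \cite{massey}. Each $t_\pi$ is a signed sum of $2K+2$ logarithms of marginals. So for self-averaging systems, uniformly over partitions with a fixed $K$,
\begin{equation}
\phi_{\rm ns}(\Pi)=\max_\pi\sum_{k<l}f_{kl}+o(N).
\end{equation}
Even this index counts only the flows that point one way along an ordering of the components. Under detailed balance $f_{kl}=f_{lk}$, and again
\begin{equation}\label{eq:nshalf}
\phi_{\rm ns}(\Pi)\le\tfrac12\MI(X;Y)+o(N).
\end{equation}

\section{Nearest neighbour Ising model}\label{sec:lattice}

Let $\Lambda=\{1,\dots,L\}^d$ and $N=L^d$. In \eqref{eq:ising} take $J_{ij}=1$ for nearest neighbours and $0$ otherwise. Let $b_i$ be the number of neighbours of $i$ outside $\Lambda$, which amounts to plus boundary conditions. The stationary distribution of two consecutive states is
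\begin{equation}\label{eq:joint}
P(x,y)\propto\exp\Big\{\beta\sum_{i,j}J_{ij}y_ix_j+\beta\sum_ib_i(x_i+y_i)\Big\},
\end{equation}
since this is symmetric and has \eqref{eq:ising} as its conditional law. For the ordinary Ising model on $\mathbb Z^d$, let $p(\beta)=\lim N^{-1}\log Z$, and let $\langle\cdot\rangle$ be the average in the infinite volume plus state \cite[Chapter 3]{fv}.

\begin{theorem}\label{thm:lattice}
For every $d\ge1$ and $0<\beta<\infty$, the partition of $\Lambda$ into even and odd sites maximizes $\phi_G$ for \eqref{eq:joint} among all partitions, up to $o(N)$, and
\begin{equation}\label{eq:lattice}
\Phi_G(\beta)=p(\beta)+\Big\langle\frac\beta2\sigma_0h_0-\log2\cosh\beta h_0\Big\rangle,
\qquad h_0=\sum_{|j|=1}\sigma_j .
\end{equation}
For $d=2$ this is given explicitly by \eqref{eq:square}--\eqref{eq:c20} below. At $\beta_c=\frac12\log(1+\sqrt2)$, with $G$ Catalan's constant,
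\begin{equation}\label{eq:crit}
\Phi_G(\beta_c)=\frac{2G}\pi+\frac{\log(1+\sqrt2)}{\sqrt2}-\frac32\log2
-\frac{\pi-1}{\pi^2}\log\frac{27}{16}\approx0.0531,
\end{equation}
and
\begin{equation}\label{eq:sing}
\Phi_G(\beta)=\Phi_G(\beta_c)-\mathcal A\,(\beta-\beta_c)\log\frac1{|\beta-\beta_c|}+O(|\beta-\beta_c|),
\end{equation}
where $\mathcal A=\frac{2\sqrt2}{\pi^2}\big[6\log3-(8-2\pi)\log2-\sqrt2\,\pi\log(1+\sqrt2)\big]\approx0.426$.
\end{theorem}

\begin{proof}
Let $E$ and $O$ be the sets of even and odd sites. As is well known for this dynamics \cite{lms}, \eqref{eq:joint} factorizes. The configurations $\sigma=(Y_E,X_O)$ and $\sigma'=(X_E,Y_O)$ are independent, and each is distributed as the ordinary Ising model in $\Lambda$ with plus boundary conditions. Consequently
\[
\MI(X;Y)=2\,\MI(\sigma_E;\sigma_O),\qquad
T_E=\MI(Y_E;X_O|X_E)=\MI(\sigma_E;\sigma_O).
\]
Since $\Sigma=0$, the bound \eqref{eq:half} shows that $T^*=T_E$ for every $L$. In Appendix~\ref{app:self} we prove that the model is self-averaging at all temperatures. Theorem~\ref{thm:limit} then shows that $\{E,O\}$ is optimal up to $o(N)$, with value $\MI(\sigma_E;\sigma_O)+o(N)$.

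The spins of either sublattice are independent given the other sublattice, so
\begin{equation}\label{eq:binding}
\MI(\sigma_E;\sigma_O)=S(\sigma)-S(\sigma_E|\sigma_O)-S(\sigma_O|\sigma_E)
=S(\sigma)-\sum_iS(\sigma_i|\sigma_{\Lambda\setminus i}).
\end{equation}
With $h_i=h_i(\sigma)$, the terms are
\[
S(\sigma)=\log Z-\frac\beta2\sum_i\E[\sigma_ih_i]+O(L^{d-1}),\qquad
S(\sigma_i|\sigma_{\Lambda\setminus i})=\E[\log2\cosh\beta h_i-\beta\sigma_ih_i].
\]
Local averages converge to those of the plus state as the distance to the boundary grows \cite[Chapter 3]{fv}. This proves \eqref{eq:lattice}. The evaluation for $d=2$ is in Appendix~\ref{app:square}.
\end{proof}

The same partition is thus optimal on both sides of the phase transition. For it, $SI=2T_E$ is twice $\phi_G$, up to $o(N)$. By \eqref{eq:nshalf}, the value \eqref{eq:lattice} is unchanged if $\phi_{\rm ns}$ is maximized instead, over partitions with at most $K$ components, for any fixed $K\ge2$.

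The right side of \eqref{eq:binding} is a known static quantity, the bound entropy of the Ising model. Its second term, the erasure entropy, was evaluated in two dimensions by van Enter and Verbitskiy \cite{ev}. What is new is that it gives the integrated information of the dynamics, optimized over all partitions. By \eqref{eq:sing}, $\Phi_G$ has a vertical tangent at $\beta_c$ and is strictly larger just inside the paramagnetic phase, so the critical point is not a local maximum. Simulations of the bound entropy by Vijayaraghavan, James and Crutchfield \cite{vjc} place the maximum near $\beta^{-1}=2.675$, to be compared with $\beta_c^{-1}\approx2.269$.

\section{Conclusions}

The minimization that defines geometric integrated information can be replaced by an explicit average, at a cost of at most $\log K$. This error matters for a few units, but it is negligible whenever the index is large compared with $\log K$. In self-averaging spin systems, the extensive part of the index is the largest flow of information into a single component. Feedback, which Integrated Information Theory regards as essential, earns no additional credit at that order. Under the full no-signalling conditions with a fixed number of components, what is measured is again a flow in one direction, now along an ordering of the components.

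For the nearest neighbour ferromagnet the maximization over partitions can be carried out as well, because detailed balance limits every transfer entropy to half of the mutual information and the checkerboard reaches that limit. On lattices that are not bipartite this argument gives only an upper bound. Whether their optimal partition undergoes transitions like those found for the diluted index in \cite{cc} remains open. We have also not proved self-averaging for general strongly coupled stationary states. Theorems~\ref{thm:main} and \ref{thm:general} apply to them regardless.

\begin{thebibliography}{99}
\bibitem{tononi} G. Tononi. An information integration theory of consciousness. \emph{BMC Neurosci.} 5:42, 2004.
\bibitem{ota} M. Oizumi, N. Tsuchiya and S. Amari. Unified framework for information integration based on information geometry. \emph{Proc. Natl. Acad. Sci. USA} 113:14817, 2016.
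\bibitem{ay} N. Ay. Information geometry on complexity and stochastic interaction. \emph{Entropy} 17:2432, 2015.
\bibitem{mediano} P. A. M. Mediano, A. K. Seth and A. B. Barrett. Measuring integrated information: comparison of candidate measures in theory and simulation. \emph{Entropy} 21:17, 2019.
\bibitem{la} C. Langer and N. Ay. Complexity as causal information integration. \emph{Entropy} 22:1107, 2020.
\bibitem{adp} M. Aguilera and E. A. Di Paolo. Integrated information in the thermodynamic limit. \emph{Neural Networks} 114:136, 2019.
\bibitem{cc} O. Citton and N. Caticha. Integrated Information, a Complexity Measure for optimal partitions. arXiv:2304.14316, 2023.
\bibitem{ito} T. Ito. Polynomial-space approximation of no-signaling provers. In \emph{Proc. ICALP}, 2010.
\bibitem{lw} C. Lancien and A. Winter. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. arXiv:1506.07002, 2015.
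\bibitem{tw} H. Tyagi and S. Watanabe. A new proof of nonsignalling multiprover parallel repetition theorem. arXiv:1901.11105, 2019.
\bibitem{hk} D. Holden and Y. Kalai. Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. arXiv:1910.02590, 2019.
\bibitem{lizier} J. T. Lizier, M. Prokopenko and A. Y. Zomaya. Local information transfer as a spatiotemporal filter for complex systems. \emph{Phys. Rev. E} 77:026110, 2008.
\bibitem{schreiber} T. Schreiber. Measuring information transfer. \emph{Phys. Rev. Lett.} 85:461, 2000.
\bibitem{ioa} S. Ito, M. Oizumi and S. Amari. Unified framework for the entropy production and the stochastic interaction based on information geometry. \emph{Phys. Rev. Research} 2:033048, 2020.
\bibitem{massey} J. L. Massey and P. C. Massey. Conservation of mutual and directed information. In \emph{Proc. IEEE ISIT}, 2005.
\bibitem{fv} S. Friedli and Y. Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.
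\bibitem{lms} J. L. Lebowitz, C. Maes and E. R. Speer. Statistical mechanics of probabilistic cellular automata. \emph{J. Stat. Phys.} 59:117, 1990.
\bibitem{ev} A. van Enter and E. Verbitskiy. Erasure entropies and Gibbs measures. \emph{Markov Process. Related Fields} 16:3, 2010.
\bibitem{vjc} V. S. Vijayaraghavan, R. G. James and J. P. Crutchfield. Anatomy of a spin: the information-theoretic structure of classical spin systems. arXiv:1510.08954, 2015.
\bibitem{onsager} L. Onsager. Crystal statistics I. \emph{Phys. Rev.} 65:117, 1944.
\bibitem{ko} B. Kaufman and L. Onsager. Crystal statistics III. \emph{Phys. Rev.} 76:1244, 1949.
\bibitem{mpw} E. W. Montroll, R. B. Potts and J. C. Ward. Correlations and spontaneous magnetization of the two-dimensional Ising model. \emph{J. Math. Phys.} 4:308, 1963.
\bibitem{bgjs} G. Benettin, G. Gallavotti, G. Jona-Lasinio and A. L. Stella. On the Onsager--Yang value of the spontaneous magnetization. \emph{Commun. Math. Phys.} 30:45, 1973.
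\end{thebibliography}

\appendix
\section{Supplementary Material}

\subsection{Equality with the stochastic interaction}\label{app:SI}

We prove Proposition~\ref{prop:SI}. Let $Q_0(y|x)=\prod_IP(y_I|x_I)$ and $g=P(y|x)/Q_0(y|x)$. Then $Q_0\in\M_G$ and $SI=\E\log g$. So $\phi_G=SI$ if and only if $Q_0$ is a minimizer in \eqref{eq:def}.

Suppose that \eqref{eq:SI} holds. For $Q\in\M_G$, the equality case of \eqref{eq:one} and $\E[Q(Y|X)/P(Y|X)]=1$ give
\[
\E\,\frac{Q(Y|X)}{Q_0(Y|X)}=\E\Big[\frac{Q(Y|X)}{P(Y|X)}\Big(1+\sum_I(e^{t_I}-1)\Big)\Big]=1 .
\]
By Jensen's inequality $\E\log(Q/Q_0)\le0$, so $Q_0$ is a minimizer.

Conversely, suppose that $Q_0$ is a minimizer and fix $x$. If the marginal of $v(y)$ on each component vanishes, adding a small multiple of $v$ to $Q_0(\cdot|x)$ keeps the kernel in $\M_G$. The first order condition is $\sum_yg(x,y)v(y)=0$. Such $v$ form the orthogonal complement of the space of functions $\sum_Ig_I(y_I)$, so $g(x,\cdot)$ belongs to that space. Under the product measure $Q_0(\cdot|x)$, the function $g(x,\cdot)$ has mean $1$, and its conditional mean given $y_I$ is $e^{t_I}$. A sum of functions of independent variables equals its mean plus the sum of its centred conditional means. This is \eqref{eq:SI}.

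If the components are independent given $X$, then $g=\prod_I(1+u_I)$ with $u_I=e^{t_I}-1$. Under $Q_0(\cdot|x)$ the $u_I$ are independent and centred, so their products over distinct sets of components are orthogonal. Thus \eqref{eq:SI} holds at $x$ if and only if every product of two or more of them vanishes. This means that at most one $u_I(x,\cdot)$ is not identically zero.

Finally, consider \eqref{eq:ising} with $P>0$ and a bipartition $\{I,I^c\}$. If one component receives no coupling from the other, its local transfer entropy vanishes and $\phi_G=SI$. Otherwise, choose $i\in I$ and $j\in I^c$ that each receive a nonzero coupling from the other side. Choose $x_{I^c}$ to maximize its contribution to $h_i$, and $x_I$ to maximize its contribution to $h_j$. At this $x$ we have $\E[Y_i|x]>\E[Y_i|x_I]$ and $\E[Y_j|x]>\E[Y_j|x_{I^c}]$. Hence $\phi_G<SI$.

\subsection{Self-averaging}\label{app:self}

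Let $\|f\|$ be the largest change of a function $f$ under one spin flip. For a positive distribution $P$, every marginal $P'$ satisfies $\|\log P'\|\le\|\log P\|$, because the bound on ratios holds term by term in the sum that defines $P'$.

\paragraph{Proof of Lemma~\ref{lem:self}.}
In both cases the law of $X$ is a mixture of the laws $w(\cdot|z)$, so one flip changes $\log P(x)$ by at most $2C$. Flipping $y_i$ changes $\log w(y|x)$ by at most $2C$, and flipping $x_j$ changes it by at most $4\kappa$. All the logarithms in \eqref{eq:delta} therefore have $\|f\|\le2C+4\kappa$. It remains to show that $\Var f(X,Y)=O(N)\|f\|^2$.

For $N$ independent spins the Efron--Stein inequality gives $\Var f\le N\|f\|^2/4$. Flipping $x_j$ changes the probability of $y_i=+1$ by at most $\beta|J_{ij}|$. The two updates can thus be coupled so that they differ on average at no more than $\kappa$ sites, and $\|\sum_yw(y|\cdot)f(y)\|\le\kappa\|f\|$.

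Let $v_n$ be the largest variance of a function with $\|f\|\le1$ of the state after $n$ updates. The law of total variance gives $v_{n+1}\le N/4+\kappa^2v_n$. Write $v$ for the corresponding quantity for $X$. In case (a), $v_0\le N/4$ and so $v=O(N)$. In case (b), $v\le N/4+\kappa^2v$ with $v$ finite, and again $v=O(N)$. For a function of both states, the same coupling shows that $\|\sum_yw(y|\cdot)f(\cdot,y)\|\le(1+\kappa)\|f\|$. Hence $\Var f(X,Y)\le[N/4+(1+\kappa)^2v]\,\|f\|^2$. \qed

\paragraph{The nearest neighbour model.}
Each logarithm in \eqref{eq:delta} is the sum of a function of $\sigma$ and a function of $\sigma'$, each with $\|f\|\le4d\beta$. So it suffices to prove that $\E|f(\sigma)-\E f(\sigma)|=o(N)$, uniformly over $\|f\|\le1$.

We use two standard consequences of the FKG inequality \cite[Chapter 3]{fv}. Conditioning some spins to be $+1$ increases the measure stochastically. With plus boundary conditions, the mean of each spin is at least $m^*=\langle\sigma_0\rangle$, and it tends to $m^*$ as the distance to the boundary grows.

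Fix $\ell$. Let $\tau$ have the law of $\sigma$ conditioned to be $+1$ at every site that has a coordinate divisible by $\ell$. The remaining sites form independent boxes of at most $\ell^d$ spins, each with plus boundary conditions. By stochastic domination there is a coupling with $\sigma\le\tau$. The mean number of sites at which they differ is
\[
\frac12\sum_i(\E\tau_i-\E\sigma_i)\le\frac12\sum_i(\E\tau_i-m^*)=:N\eta(L,\ell).
\]
All but a vanishing fraction of the sites lie far from the boundary of their box when $L\to\infty$ and then $\ell\to\infty$. So $\eta(L,\ell)\to0$ in this order of limits. The Efron--Stein inequality, applied to the boxes, gives $\Var f(\tau)\le N\ell^d$. Therefore
\[
\E|f(\sigma)-\E f(\sigma)|\le2N\eta(L,\ell)+\sqrt{N\ell^d}.
\]
Divide by $N$, and let $L\to\infty$ and then $\ell\to\infty$. \qed

\subsection{$\Phi_G$ for the square lattice}\label{app:square}

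For $d=2$, let $r_2$ and $r_4$ be the probabilities that $|h_0|=2$ and $|h_0|=4$, and put $c_{mn}=\langle\sigma_{(0,0)}\sigma_{(m,n)}\rangle$. Equation \eqref{eq:lattice} reads
\begin{equation}\label{eq:square}
\Phi_G=p+2\beta c_{10}-\log2-r_2\log\cosh2\beta-r_4\log\cosh4\beta .
\end{equation}
Computing $\langle h_0^2\rangle$, and using $\langle\sigma_0h_0\rangle=\langle h_0\tanh\beta h_0\rangle$, we get
\begin{equation}\label{eq:linear}
r_2+4r_4=1+2c_{11}+c_{20},\qquad r_2\tanh2\beta+2r_4\tanh4\beta=2c_{10}.
\end{equation}
These equations determine $r_2$ and $r_4$, since $\tanh4\beta<2\tanh2\beta$.

Let $k=2\sinh2\beta/\cosh^22\beta$ and $q=2\tanh^22\beta-1$, so that $k^2+q^2=1$. Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kind with modulus $k$. We quote the classical solution \cite{onsager,ko,mpw}, whose pair correlations are those of the plus state \cite{bgjs}:
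\begin{align}
p&=\log(2\cosh2\beta)+\frac1\pi\int_0^{\pi/2}\log\frac{1+\sqrt{1-k^2\sin^2\theta}}2\,d\theta,\\
c_{10}&=\frac{\coth2\beta}2\Big(1+\frac2\pi q\mathbf K\Big),\qquad
c_{11}=\frac{\coth^22\beta}\pi\,(\mathbf E+q\mathbf K),\\
c_{20}&=\frac{\coth^22\beta}2-\frac4{\pi^2k^2}\big(\mathbf E^2-2q\mathbf K\mathbf E+q^3\mathbf K^2\big).\label{eq:c20}
\end{align}
At $\beta_c$ these are understood by continuity, and $p(\beta_c)=\frac12\log2+2G/\pi$.

Put $\varepsilon=\beta-\beta_c$. Then $q=2\sqrt2\,\varepsilon+O(\varepsilon^2)$, $\mathbf K=\log(1/|q|)+O(1)$ and $\mathbf E=1+O(|\varepsilon|)$. Hence
\[
u:=q\mathbf K=2\sqrt2\,\varepsilon\log\frac1{|\varepsilon|}+O(|\varepsilon|).
\]
Up to errors $O(|\varepsilon|)$ we have $p=p(\beta_c)$, since $p$ is Lipschitz in $\beta$, and
\[
c_{10}=\frac1{\sqrt2}+\frac{\sqrt2}\pi u,\qquad
c_{11}=\frac2\pi(1+u),\qquad
c_{20}=1-\frac4{\pi^2}(1-2u).
\]
At the critical point $\cosh2\beta_c=\sqrt2$, $\cosh4\beta_c=3$, $\tanh2\beta_c=1/\sqrt2$ and $\tanh4\beta_c=2\sqrt2/3$. To the same accuracy, the solution of \eqref{eq:linear} is
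\[
r_2=2-\frac{8(\pi-1)}{\pi^2}-\frac{16-4\pi}{\pi^2}\,u,\qquad
r_4=\frac{3(\pi-1)}{\pi^2}+\frac6{\pi^2}\,u .
\]
Substitute these in \eqref{eq:square}. The constant term is \eqref{eq:crit}, and the coefficient of $u$ is
\[
\frac1{\pi^2}\Big[\sqrt2\,\pi\log(1+\sqrt2)+(8-2\pi)\log2-6\log3\Big]=-\frac{\mathcal A}{2\sqrt2}.
\]
This gives \eqref{eq:sing} and completes the proof of Theorem~\ref{thm:lattice}.

\end{document}
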